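# Optimal Inexact Preconditioning for Sum-of-Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction methods for regularized finite sums slow down on ill-conditioned problems. Liu, Feng and Yin (2019) accelerated SVRG and Katyusha X with a fixed preconditioner $M$, allowing nonconvex components and a nonsmooth regularizer. Let $\kappa$ be the condition number after preconditioning, and let a product with $M$ cost $\omega$ component gradients. Their complexity, stated for $\omega=d$, contains the term $\omega\sqrt{\kappa\,\kappa(M)}$ times a logarithm. We replace it by $\min\{n,\kappa^2,\omega\}^{3/4}\sqrt{\kappa\,\kappa(M)}$, and our other terms are those of exact, cost-free preconditioning. When $\kappa^2\le\omega$, our method never accesses $M$: it suffices that a good preconditioner exists. In particular, the speedup theorems of Liu, Feng and Yin hold with $d$ replaced by $1$. Under mean-square smoothness, we prove a lower bound for all randomized algorithms that matches our bound up to a universal constant.

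## 1. Introduction

Many learning tasks lead to a regularized finite sum,
$$
\min_{x\in\mathbb R^d}\;F(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1.1}
$$
Here $f$ is strongly convex, the $f_i$ are smooth but need not be convex, and $\psi$ is convex with a cheap proximal mapping. Nonconvex components arise, for instance, in shift-and-invert methods for PCA.

The condition number $\kappa_f$ of (1.1) is often far larger than its condition number $\kappa$ in the norm of a suitable matrix $M\succ0$. However, a proximal step in that norm must be computed iteratively, and every iteration multiplies by $M$. We ask how much of this work is necessary.

### 1.1. Related Work

With nonconvex components, SVRG (Johnson & Zhang, 2013) and Katyusha X reach accuracy $\varepsilon$ with $O((n+\sqrt n\,\kappa_f)\ln\frac1\varepsilon)$ and $O((n+n^{3/4}\sqrt{\kappa_f})\ln\frac1\varepsilon)$ gradients, respectively (Allen-Zhu, 2018).

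The closest work is that of Liu, Feng and Yin (2019). Their methods iPreSVRG and iPreKatX solve each preconditioned step with $p=\Theta(\sqrt{\kappa(M)}\ln(2\kappa\,\kappa(M)))$ iterations of restarted FISTA. They charge $d$ gradients per product with $M$. With epoch length $m'$ and the largest admissible step size, their bound for iPreKatX is
$$
O\Big(\frac{n+(1+pd)m'}{\ln\big(1+\frac14 m'^{1/4}/\sqrt\kappa\big)}\ln\frac1\varepsilon\Big).\tag{1.2}
$$
Mai & Johansson (2019) and Sun et al. (2025) also solve scaled proximal steps iteratively. They treat convex losses and apply an explicit preconditioner at every step.

A second line of work exploits the Hessian geometry without forming the Hessian. Jain et al. (2018) accelerate least squares at a rate governed by a statistical condition number. Agarwal et al. (2020) obtain related bounds by leverage score sampling, and Chen et al. (2026) treat streaming generalized linear prediction. These results concern convex losses of linear predictors without a nonsmooth regularizer.

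As for lower bounds, Zhou & Gu (2019) show that linear-span methods need order $n^{3/4}\sqrt{\kappa_f}$ gradients under mean-square smoothness. Bounds for randomized algorithms on a single quadratic are due to Braverman et al. (2020), Dereziński et al. (2026) and Shamir (2026). We know of no earlier lower bound that trades component gradients against products with a preconditioner.

### 1.2. Our Contributions

1. We give a method that **never accesses $M$** and costs
$$O\Big(\big(n+\min\{n,\kappa^2\}^{3/4}\sqrt{\kappa_f}\big)\ln\tfrac1\varepsilon\Big)$$
(Theorem 1). For bounded $\kappa$, this removes the factor $d$ from Theorems 3 and 4 of Liu et al. (2019).
2. When a product with $M$ costs $\omega$ gradients, we achieve
$$O\Big(\big(n+n^{3/4}\sqrt\kappa+\min\{n,\kappa^2,\omega\}^{3/4}\sqrt{\kappa\,\kappa(M)}\big)\ln\tfrac1\varepsilon\Big)$$
(Theorem 2). For $\omega=d$, the rate is never worse than (1.2), and the preconditioning term is smaller by a factor of at least $\max\{d^{1/4},d/\kappa^{3/2}\}$.
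3. In the slightly sharper forms stated in Section 4, both bounds have matching lower bounds under mean-square smoothness (Theorem 3).

## 2. Preliminaries and Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M^2=\langle x,Mx\rangle$, $\langle x,y\rangle_M=\langle x,My\rangle$ and $a\wedge b=\min\{a,b\}$. Given bounds $\lambda_-I\preceq M\preceq\lambda_+I$, we put $\kappa(M)=\lambda_+/\lambda_-$. Let
$$D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

**Definition 1.** The components are *$L$-smooth in mean square* under $\|\cdot\|_M$ if, for all $x,y$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|_{M^{-1}}^2\le L^2\|x-y\|_M^2 .$$
The function $f$ is *$\mu$-strongly convex* under $\|\cdot\|_M$ if $D(x,y)\ge\frac\mu2\|x-y\|_M^2$ for all $x,y$.

**Assumption 1.**

1. In mean square, the components are $L_f$-smooth under $\|\cdot\|$ and $L$-smooth under $\|\cdot\|_M$.
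2. $f$ is $\sigma_f$-strongly convex under $\|\cdot\|$ and $\mu$-strongly convex under $\|\cdot\|_M$, with $\sigma_f,\mu>0$.
3. $\psi$ is proper, closed and convex, and its Euclidean proximal mapping is available.

We set $\kappa_f=L_f/\sigma_f$ and $\kappa=L/\mu$. We take $\kappa\le\kappa_f$, since otherwise $I$ is the better preconditioner. We also define
$$
m=n\wedge\lfloor\kappa^2\rfloor,\qquad \Gamma=\frac{n}{\ln(1+n^{1/4}/\sqrt\kappa)} .
$$
Note that $n^{3/4}\sqrt\kappa\le\Gamma=O(n+n^{3/4}\sqrt\kappa)$.

**Remark 1.**

1. Liu et al. (2019) write $\kappa_f^M$ for $\kappa$. They use the Lipschitz bounds for each $\nabla f_i$ separately, which is stronger than item 1.
2. One may always choose
$$L_f=L\lambda_+,\qquad\sigma_f=\mu\lambda_-,\qquad\kappa_f=\kappa\,\kappa(M).\tag{2.1}$$

A component gradient and a proximal mapping each cost one unit. A product with $M$ costs $\omega$ units, where $\omega$ is a positive integer. Let $x^*$ minimize $F$, and let $x^0\in\operatorname{dom}\psi$ be the starting point. A random point $x$ is an *$\varepsilon$-solution* if $\mathbb E[F(x)-F(x^*)]\le\varepsilon(F(x^0)-F(x^*))$. Throughout, $\varepsilon\le\frac14$.

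For $B<n$, let $\operatorname{Diff}_B(x,y)$ be the average of $\nabla f_i(x)-\nabla f_i(y)$ over $B$ fresh independent uniform indices. For $B\ge n$, let it be the exact difference $\nabla f(x)-\nabla f(y)$. It costs $2(B\wedge n)$. Its error $\xi$ has mean zero and satisfies
$$
\mathbb E\|\xi\|^2\le\frac{L_f^2}{B}\|x-y\|^2,\qquad \mathbb E\|\xi\|_{M^{-1}}^2\le\frac{L^2}{B}\|x-y\|_M^2.\tag{2.2}
$$

**Definition 2.** For $\lambda\ge\mu$ and $y,g\in\mathbb R^d$, let
$$
f^\lambda=f+\tfrac{\lambda-\mu}2\|\cdot\|_M^2,\qquad F^\lambda_{y,g}(x)=f^\lambda(x)+\langle g-\nabla f^\lambda(y),x\rangle+\psi(x).
$$
This function is $\lambda$-strongly convex under $\|\cdot\|_M$, and its smooth part has gradient $g$ at $y$. Let $\hat x$ be its minimizer. A *$\lambda$-solver* is a randomized routine that maps every pair $(y,g)$ to a point $x$ with
$$\mathbb E\big[F^\lambda_{y,g}(x)-F^\lambda_{y,g}(\hat x)\big]\le\frac\lambda{32}\|y-\hat x\|_M^2 .$$

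Finally, put $\operatorname{Diff}^\lambda_B(x,y)=\operatorname{Diff}_B(x,y)+(\lambda-\mu)M(x-y)$. It estimates $\nabla f^\lambda(x)-\nabla f^\lambda(y)$ with the same error $\xi$.

## 3. Proposed Algorithms

The construction rests on three observations.

1. By (2.2), about $\kappa^2$ samples estimate a gradient difference accurately in the geometry of $M$, and drawing them requires no access to $M$. We therefore use epochs of length $m$ and pass the snapshot gradient from epoch to epoch by sampled differences.
2. These differences accumulate errors. We arrange them in a binary tree and apply negative momentum toward one snapshot at each level. The resulting descent terms pay for the errors at all levels.
3. If products cost less than such epochs, we add a multiple of $\|\cdot\|_M^2$ and treat it as a rarely sampled part of the finite sum. An accelerated outer loop removes the added term.

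Let $v(t)$ be the largest $j$ such that $2^j$ divides $t$, and set
$$\delta_j=2^{-j/4},\qquad b_j=\lceil 2^{16}\kappa^2\delta_j^{-3}\rceil\qquad(j\ge0).$$

**Procedure 1.** $\operatorname{Epoch}(a,z,\{w_j\}_{j\in\mathcal J};w,g)$

**Input:** weight $a$, point $z$, snapshots $w_j$, and an estimate $g$ of $\nabla f(w)$.

1. Set $A=a+\sum_{j\in\mathcal J}\delta_j$, $\ \alpha=4L_fa^2/\sqrt m$ and $\eta=a/(\alpha(m+1))$.
2. Define $Y(u)=(au+\sum_{j\in\mathcal J}\delta_jw_j)/A$.
3. Set $u_0=z$ and $\hat g=g+\operatorname{Diff}_{b_0}(Y(z),w)$.
4. For $k=1,\dots,m$, set
$$\tilde\nabla_k=\hat g+\operatorname{Diff}_1(Y(u_{k-1}),Y(z)),\qquad u_k=\operatorname{prox}_{\eta\psi}\Big(\frac{mu_{k-1}+z}{m+1}-\eta\tilde\nabla_k\Big).$$
5. With $\bar u=\frac1m\sum_{k=1}^mu_k$, return $x^+=Y(\bar u)$ and $z^+=\frac12(u_m+\bar u)$.

**Procedure 2.** $\operatorname{Tree}(y,g)$

1. Let $x$ be the first output of $\operatorname{Epoch}(1,y,\emptyset;y,g)$. Set $S=\lceil\log_4(256\kappa_f/\sqrt m)\rceil$.
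2. For $s=0,\dots,S-1$, perform the following *pass*.
   - Set $a=2^{-s}$, $T=256/a$, $x_0=x$, $z_0=y$ and $g_0=g+\operatorname{Diff}_{b_0}(x,y)$.
   - For $t=1,\dots,T$, with $t'=t-2^{v(t)}$, set
   $$(x_t,z_t)=\operatorname{Epoch}\big(a,z_{t-1},\{x_{t-2^j}\}_{j=0}^{v(t)};x_{t-1},g_{t-1}\big),\qquad g_t=g_{t'}+\operatorname{Diff}_{b_{v(t)}}(x_t,x_{t'}).$$
   - Set $x=\frac1T\sum_{t=1}^Tx_t$.
3. Return $x$.

**Remark 2.**

1. Procedure 2 depends on $M$ only through the number $\kappa$. It stores $O(\ln(2\kappa_f))$ vectors.
2. Negative momentum is due to Allen-Zhu (2017), and the map $Y$ follows Zhou, Shang & Cheng (2018). The pull toward $z$ appears in Carmon et al. (2019). Nested and tree-structured estimators appear in Zhou, Xu & Gu (2018) and Asi et al. (2021b). Our addition is the momentum at every level, which controls the errors in a norm unknown to the algorithm.

The next procedure turns a $\rho$-solver $\mathcal S$ into a $\lambda$-solver, where $\rho\ge2\lambda$.

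**Procedure 3.** $\operatorname{Lift}_\lambda[\mathcal S](y,g)$

1. Set $N=\lceil64\sqrt{\rho/\lambda}\rceil$, $B=\lceil L^2N^3/\rho^2\rceil$, $J=\lceil\log_4N\rceil$ and $x_0=z_0=y$.
2. For $k=1,\dots,N$:
   - Set $y_k=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}z_{k-1}$, $\ g_k=g+\operatorname{Diff}^\lambda_B(y_k,y)$ and $x_k=\mathcal S(y_k,g_k)$.
   - Draw $I\ge1$ with $\Pr(I=j)=2^{-j}$. If $I>J$, set $\tilde s_k=0$. Otherwise set $w_0=y_k$ and
   $$w_j=\mathcal S\big(w_{j-1},\,g_k+\operatorname{Diff}^\rho_B(w_{j-1},y_k)\big)\quad(1\le j\le I),\qquad\tilde s_k=2^I(w_{I-1}-w_I).$$
   - Set $z_k=z_{k-1}-\frac k{48}\tilde s_k$.
3. Return $x_N$.

**Remark 3.** This is an accelerated proximal point method (Güler, 1992). The randomized estimator comes from Blanchet & Glynn (2015). Its use in such methods is due to Asi et al. (2021a) and Carmon et al. (2022). We adapt it to subproblems that are themselves known only through minibatches.

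The outer loop restarts a routine $\mathcal S$ and occasionally computes a full gradient.

**Algorithm 1.**

**Input:** $x^0\in\operatorname{dom}\psi$, routine $\mathcal S$, number of stages $K$.

1. Set $Q=\lceil\log_2(1+n/\kappa^2)\rceil$.
2. For $k=0,\dots,K-1$, with $r=k\bmod Q$:
   - If $r=0$, set $g^k=\nabla f(x^k)$. Otherwise set $g^k=g^{k-r}+\operatorname{Diff}_{\lceil36\kappa^22^r\rceil}(x^k,x^{k-r})$.
   - Set $x^{k+1}=\mathcal S(x^k,g^k)$.
3. Return $x^K$.

## 4. Main Theory

We first state the guarantees of the procedures, then derive the complexities and compare them with (1.2). The proofs are in the appendices.

**Lemma 1.** *Under Assumption 1, let $\hat x$ minimize $F^\mu_{y,g}$. Then $x=\operatorname{Tree}(y,g)$ costs $O(m^{3/4}\sqrt{\kappa_f})$ and satisfies*
$$\mathbb E\big[F^\mu_{y,g}(x)-F^\mu_{y,g}(\hat x)\big]\le\frac1{64}\big(\sigma_f\|y-\hat x\|^2+\mu\|y-\hat x\|_M^2\big).$$
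*In particular, with the constants (2.1), Tree is a $\mu$-solver.*

**Lemma 2.** *Under Assumption 1, let $\lambda\ge\mu$ and $\rho\ge2\lambda$. Let $\mathcal S$ be a $\rho$-solver with expected cost at most $c$. Then $\operatorname{Lift}_\lambda[\mathcal S]$ is a $\lambda$-solver with expected cost*
$$O\Big(\sqrt{\rho/\lambda}\,(c+\omega)+\min\big\{L^2/\lambda^2,\;n\sqrt{\rho/\lambda}\big\}\Big).$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 with $\mathcal S=\operatorname{Tree}$ and $K=\lceil\log_2\frac1\varepsilon\rceil$ returns an $\varepsilon$-solution. It uses no product with $M$, and its cost is*
$$O\Big(n+\big(\Gamma+(n\wedge\kappa^2)^{3/4}\sqrt{\kappa_f}\big)\ln\frac1\varepsilon\Big).\tag{4.1}$$

**Theorem 2.** *Under Assumption 1, there is a routine $\mathcal S$, built from Procedures 2 and 3, with which Algorithm 1 returns an $\varepsilon$-solution at expected cost*
$$O\Big(n+\big(\Gamma+(n\wedge\kappa^2\wedge\omega)^{3/4}\sqrt{\kappa\,\kappa(M)}\big)\ln\frac1\varepsilon\Big).\tag{4.2}$$

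**Remark 4.** For every $m'\ge1$, the coefficient of $\ln\frac1\varepsilon$ in (1.2) is at least
$$\max\big\{\Gamma,\ \ n^{3/4}(pd)^{1/4}\sqrt\kappa,\ \ pd\sqrt\kappa\big\}.$$
The first bound holds because $x/\ln(1+x^{1/4}/\sqrt\kappa)$ is increasing. For the other two, $\ln(1+x)\le x$ shows that the coefficient is at least $(nm'^{-1/4}+pd\,m'^{3/4})\sqrt\kappa$, and the weighted AM–GM inequality applies. With $\omega=d$, Theorem 2 keeps the first quantity and eliminates the second. It reduces the third by a factor $\Omega(\max\{d^{1/4},d/\kappa^{3/2}\}\ln(2\kappa\,\kappa(M)))$.

Theorems 3 and 4 of Liu et al. (2019) divide their bounds by those of SVRG and Katyusha X. They assume $\kappa_f>\sqrt n$ and $\kappa(M)\asymp\kappa_f$, and they suppress the dependence on $\kappa$. For bounded $\kappa$, (4.1) is $O((n+\sqrt{\kappa_f})\ln\frac1\varepsilon)$, which gives the following orders for these ratios.

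| | Ratio to SVRG | Ratio to Katyusha X |
|---|---|---|
| Liu et al. (2019) | $\frac{\sqrt n}{\kappa_f}+\frac d{\sqrt{n\kappa_f}}$ | $\frac{n^{1/4}}{\sqrt{\kappa_f}}+\frac d{n^{3/4}}$ |
| Theorem 1 | $\frac{\sqrt n}{\kappa_f}+\frac 1{\sqrt{n\kappa_f}}$ | $\frac{n^{1/4}}{\sqrt{\kappa_f}}+\frac 1{n^{3/4}}$ |

For the lower bound, an algorithm may be adaptive and randomized. It is told $\lambda_\pm$ and the constants of Assumption 1. It accesses the $f_i$ through values and gradients, at one unit per query, and it accesses $M$ through products.

**Theorem 3.** *Fix $n$, $\omega$, $\kappa\ge3$ and $\varepsilon\le\frac14$. Suppose that an algorithm returns an $\varepsilon$-solution at expected cost at most $N$, in every dimension, on every instance of Assumption 1 in a given class.*

1. *If the class prescribes $\kappa$ and $\kappa(M)$, then $N$ is at least a universal constant times the expression in (4.2).*
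2. *If the class prescribes $\kappa$ and $\kappa_f\ge\kappa$, and $\omega\ge m$, then $N$ is at least a universal constant times the expression in (4.1).*

*Both statements already hold for quadratic components and $\psi=0$.*

**Remark 5.**

1. Theorem 3 concerns mean-square smoothness. For bounded $\kappa\ge3$, (4.1) is also optimal for individually smooth components and every $\omega$; see the end of Appendix D.
2. The price $\omega$ is fixed while the dimension of the hard instances grows. We make no optimality claim in a fixed small dimension, where $d$ products reveal all of $M$.

## 5. Conclusions and Future Work

We have determined the dimension-free complexity of (1.1) under mean-square smoothness when the preconditioner is available through products. Products improve the worst-case order only if they cost less than about $n\wedge\kappa^2$ gradients. Below that threshold, their price enters with exponent $3/4$. Our results are theoretical: the constants are large, and we report no experiments.

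Three questions remain. (a) What is the optimal dependence on $\kappa$ for individually smooth components? (b) Can $\kappa$ be estimated during the run at no extra cost? (c) What is the complexity in a prescribed dimension?

## A. Proof of Lemma 1

Procedures 1 and 2 do not use $M$, so we rescale it to have $\mu=1$ and $L=\kappa$. They see the components only through gradient differences. After adding the same linear function to every $f_i$, we may therefore assume that the input of Tree satisfies $g=\nabla f(y)$. Then $F^\mu_{y,g}=F$.

Write $\Delta(x)=F(x)-F(x^*)$, so that $\Delta(x)\ge\frac12\|x-x^*\|_M^2$. Note that $\sum_{j\ge0}\delta_j<7$. All iterates take finitely many values. We analyze one epoch, then one pass.

**Lemma 3.** *Consider a call of Procedure 1 with fixed inputs of one of two types:*

- *(i) $\mathcal J=\emptyset$, $a=1$ and $w=z$;*
- *(ii) $\mathcal J=\{0,\dots,l\}$, $0<a\le1$, $w=w_0$, and all $w_j\in\operatorname{dom}\psi$.*

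*Let $e=g-\nabla f(w)$. Then*
$$
\begin{aligned}
&\mathbb E\Big[A\Delta(x^+)+\alpha\|z^+-x^*\|^2+\frac18\sum_j\delta_j\|x^+-w_j\|_M^2\Big]\\
&\quad\le\sum_j\delta_j\Delta(w_j)+\alpha\|z-x^*\|^2-\mathbb E\Big\langle e,\;a(x^+-x^*)+\sum_j\delta_j(x^+-w_j)\Big\rangle .
\end{aligned}
$$

*Proof.* In both cases $1\le A\le8$. Put $y_k=Y(u_k)$ and $C_k=\|u_k-x^*\|^2$. Expand $f(y_k)$ around $y_{k-1}$, and use $Ay_k=au_k+\sum_j\delta_jw_j$ and the convexity of $f$ and $\psi$. This gives
$$
\begin{aligned}
A\Delta(y_k)\le{}&\sum_j\delta_j\big[\Delta(w_j)-D(w_j,y_{k-1})\big]+A\,D(y_k,y_{k-1})\\
&+a\big[\psi(u_k)-\psi(x^*)+\langle\nabla f(y_{k-1}),u_k-x^*\rangle\big].
\end{aligned}\tag{A.1}
$$
The function $f$ is $L_f$-smooth by Jensen's inequality. Together with strong convexity, this yields
$$
\begin{aligned}
\tfrac14\|y_k-w_j\|_M^2&\le D(w_j,y_{k-1})+D(y_k,y_{k-1}),\\
2A\,D(y_k,y_{k-1})&\le L_fa^2\|u_k-u_{k-1}\|^2\le\tfrac{\alpha m}4\|u_k-u_{k-1}\|^2 .
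\end{aligned}\tag{A.2}
$$
The point $u_k$ minimizes $a\psi(u)+a\langle\tilde\nabla_k,u\rangle+\frac{\alpha m}2\|u-u_{k-1}\|^2+\frac\alpha2\|u-z\|^2$. Hence
$$
\begin{aligned}
a\big[\psi(u_k)-\psi(x^*)+\langle\tilde\nabla_k,u_k-x^*\rangle\big]\le{}&\tfrac{\alpha m}2\big(C_{k-1}-C_k-\|u_k-u_{k-1}\|^2\big)\\
&+\tfrac\alpha2\big(C_0-C_k-\|u_k-z\|^2\big).
\end{aligned}\tag{A.3}
$$

Write $\tilde\nabla_k-\nabla f(y_{k-1})=e+\beta+\zeta_k$, where $\beta$ and $\zeta_k$ are the sampling errors in lines 3 and 4. Given the past, $\zeta_k$ has mean zero and second moment at most $L_f^2a^2\|u_{k-1}-z\|^2$. Since $L_f^2a^4/(\alpha m)=\alpha/16$, Young's inequality gives
$$
-a\,\mathbb E\langle\zeta_k,u_k-x^*\rangle=-a\,\mathbb E\langle\zeta_k,u_k-u_{k-1}\rangle\le\tfrac{\alpha m}4\mathbb E\|u_k-u_{k-1}\|^2+\tfrac\alpha{16}\mathbb E\|u_{k-1}-z\|^2.\tag{A.4}
$$
When (A.1)–(A.4) are combined, the terms in $\|u_k-u_{k-1}\|^2$ cancel. Let $V=\frac1m\sum_{k=1}^m\mathbb E\|u_k-z\|^2$. Averaging over $k$ and applying Jensen's inequality, we obtain
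$$
\begin{aligned}
&\mathbb E\Big[A\Delta(x^+)+\alpha\|z^+-x^*\|^2+\frac14\sum_j\delta_j\|x^+-w_j\|_M^2\Big]\\
&\quad\le\sum_j\delta_j\Delta(w_j)+\alpha\|z-x^*\|^2-\frac{7\alpha}{16}V-a\,\mathbb E\langle e+\beta,\bar u-x^*\rangle .
\end{aligned}\tag{A.5}
$$

It remains to absorb $\beta$, which vanishes in case (i) and when $b_0\ge n$. Otherwise, introduce the deterministic point $\bar y=\mathbb Ex^+$. Write $\beta=\beta'+\beta''$, where $\beta'$ and $\beta''$ are the errors of $\operatorname{Diff}_{b_0}(y_0,\bar y)$ and $\operatorname{Diff}_{b_0}(\bar y,w_0)$ formed with the indices of line 3. Both have mean zero. We bound them in different norms.

Since $\|y_0-\bar y\|^2\le a^2V$ and $b_0\ge m$, (2.2) and Cauchy–Schwarz give
$$|a\,\mathbb E\langle\beta',\bar u-x^*\rangle|=|a\,\mathbb E\langle\beta',\bar u-z\rangle|\le\frac{L_fa^2}{\sqrt m}V=\frac\alpha4V .$$
Next, $a\bar u-Ax^+$ is deterministic and $\|\bar y-w_0\|_M^2\le\mathbb E\|x^+-w_0\|_M^2$. Therefore
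$$|a\,\mathbb E\langle\beta'',\bar u-x^*\rangle|=A\,|\mathbb E\langle\beta'',x^+-w_0\rangle|\le\frac{A\kappa}{\sqrt{b_0}}\mathbb E\|x^+-w_0\|_M^2\le\frac18\mathbb E\|x^+-w_0\|_M^2 .$$
Insert both bounds into (A.5), and use $\delta_0=1$ and $a(\bar u-x^*)=a(x^+-x^*)+\sum_j\delta_j(x^+-w_j)$. ∎

**Lemma 4.** *Consider one pass of Procedure 2, and let $e_t=g_t-\nabla f(x_t)$. Conditionally on $x_0$ and $g_0$,*
$$\mathbb E\,\Delta\Big(\frac1T\sum_{t=1}^Tx_t\Big)\le\frac7{64}\Delta(x_0)+\frac\alpha{128}\|y-x^*\|^2+3\|e_0\|_{M^{-1}}^2 .$$

*Proof.* Levels $j$ and $l$ range over $0,\dots,\log_2T$. Let $\tau_j(t)=2^j\lfloor t/2^j\rfloor$ and $W=\sum_j\delta_j\in[1,7]$. Define
$$
P_t=\sum_j\delta_jx_{\tau_j(t)},\qquad R_j=\sum_{1\le t\le T,\ 2^j\mid t}\mathbb E\|x_t-x_{t-2^j}\|_M^2,\qquad R=\sum_j\delta_jR_j .
$$
At step $t$, the index $\tau_j$ changes from $t-2^j$ to $t$ if $j\le v(t)$, and is otherwise unchanged. Thus Lemma 3 telescopes for the potential $\sum_j\delta_j\Delta(x_{\tau_j(t)})+\alpha\|z_t-x^*\|^2$, giving
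$$
a\sum_{t=1}^T\mathbb E\Delta(x_t)+W\,\mathbb E\Delta(x_T)+\frac R8\le W\Delta(x_0)+\alpha\|y-x^*\|^2+|S_1|+|S_2|,\tag{A.6}
$$
where
$$S_1=\sum_{t=1}^T\mathbb E\langle e_{t-1},P_t-P_{t-1}\rangle,\qquad S_2=a\sum_{t=1}^T\mathbb E\langle e_{t-1},x_t-x^*\rangle .$$

Let $\xi_i$ be the sampling error made when $g_i$ is formed, for $1\le i<T$. Unrolling the recursion gives, for $t<T$,
$$e_t=e_0+\sum_{i:\ i\le t<i+2^{v(i)}}\xi_i .$$
The $\xi_i$ are martingale differences, and (2.2) gives
$$\sum_{i:\,v(i)=l}\mathbb E\|\xi_i\|_{M^{-1}}^2\le2^{-16}\delta_l^3R_l .\tag{A.7}$$
In particular, $\mathbb E\|e_t\|_{M^{-1}}^2\le\|e_0\|_{M^{-1}}^2+2^{-16}R$. Since $aT=256$, Young's inequality yields
$$|S_2|\le\frac a2\sum_{t=1}^T\mathbb E\Delta(x_t)+256\|e_0\|_{M^{-1}}^2+\frac R{256}.\tag{A.8}$$

In $S_1$ we exchange the order of summation:
$$S_1=W\,\mathbb E\langle e_0,x_T-x_0\rangle+\sum_l\sum_{i:\,v(i)=l}\mathbb E\langle\xi_i,P_{i+2^l}-P_i\rangle .$$
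The first term is at most $W(\|e_0\|_{M^{-1}}^2+\mathbb E\Delta(x_T)+\Delta(x_0))$ in absolute value.

For the double sum, fix $l$ and consider $x_{\tau_j(i+2^l)}-x_{\tau_j(i)}$ with $v(i)=l$. If $j\le l$, it equals $x_{i+2^l}-x_i$, which is an increment counted in $R_l$. If $j>l$, it is either zero or the increment of $R_j$ that ends at $i+2^l$. Distinct $i$ give distinct increments. By Cauchy–Schwarz,
$$\sum_{i:\,v(i)=l}\mathbb E\|P_{i+2^l}-P_i\|_M^2\le W\Big(WR_l+\sum_{j>l}\delta_jR_j\Big)\le\frac{W^2R}{\delta_l}.$$
Together with (A.7), this bounds the absolute value of the double sum by
$$\frac{W\sqrt R}{256}\sum_l\delta_l\sqrt{R_l}\le\frac{W^{3/2}R}{256}\le\frac{19R}{256}.$$

The multiples of $R$ on the right of (A.6) total at most $20R/256\le R/8$. Hence
$$\frac a2\sum_{t=1}^T\mathbb E\Delta(x_t)\le14\Delta(x_0)+\alpha\|y-x^*\|^2+263\|e_0\|_{M^{-1}}^2 .$$
Divide by $aT/2=128$ and use the convexity of $\Delta$. ∎

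*Proof of Lemma 1.* Let $x^{(s)}$ be the value of $x$ after $s$ passes, and put $\alpha_s=4^{1-s}L_f/\sqrt m$. Lemma 3(i) gives $\mathbb E\Delta(x^{(0)})\le\alpha_0\|y-x^*\|^2$. In pass $s$, (2.2) gives
$$\mathbb E\|e_0\|_{M^{-1}}^2\le2^{-16}\big(4\,\mathbb E\Delta(x^{(s)})+2\|y-x^*\|_M^2\big).$$
So, by Lemma 4,
$$\mathbb E\Delta(x^{(s+1)})\le\tfrac18\mathbb E\Delta(x^{(s)})+\tfrac{\alpha_s}{128}\|y-x^*\|^2+2^{-13}\|y-x^*\|_M^2 .$$
Induction yields $\mathbb E\Delta(x^{(s)})\le\alpha_s\|y-x^*\|^2+2^{-12}\|y-x^*\|_M^2$. Since $\alpha_S\le\sigma_f/64$, the error bound follows.

For the cost, note that $b_l\wedge n=O(2^{3l/4}m)$, and that at most $T/2^l$ indices $t\le T$ have $v(t)=l$. A pass therefore costs $O(mT\sum_l2^{-l/4})=O(mT)$. As $\sqrt m\le\kappa\le\kappa_f$, the total is $O(m2^S)=O(m^{3/4}\sqrt{\kappa_f})$. ∎

## B. Proof of Lemma 2

In this section, $G=F^\lambda_{y,g}$, $x^*$ is its minimizer, $\Delta=G-G(x^*)$ and $R=\|y-x^*\|_M$. Put $\theta=\rho-\lambda\in[\rho/2,\rho]$, and let $e_k$ be the sampling error in $g_k$. Up to an additive constant, $F^\rho_{y_k,g_k}$ equals
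$$\Phi_k(x)=G(x)+\langle e_k,x\rangle+\frac\theta2\|x-y_k\|_M^2 .$$
Let $\hat x_k$ minimize $\Phi_k$, and set $s_k=y_k-\hat x_k$.

**Step 1: the estimator.** We claim that, conditionally on everything up to and including $g_k$,
$$\|\mathbb E\tilde s_k-s_k\|_M\le2^{-J}\|s_k\|_M,\qquad\mathbb E\|\tilde s_k\|_M^2\le9\|s_k\|_M^2.\tag{B.1}$$
For the analysis, generate $w_0,\dots,w_J$ independently of $I$. Put $r_j=(\mathbb E\|w_j-\hat x_k\|_M^2)^{1/2}$.

The call that produces $w_j$ is applied to $\Phi_k+\langle\xi,\cdot\rangle$, where $\xi$ is the error of $\operatorname{Diff}_B(w_{j-1},y_k)$. The minimizer of this function lies within $M$-distance $\|\xi\|_{M^{-1}}/\rho$ of $\hat x_k$. By Definition 2 and strong convexity, the call shrinks the root-mean-square distance to that minimizer by a factor of at least four. Hence, by (2.2),
$$r_j\le\frac14r_{j-1}+\frac{2L}{\rho\sqrt B}\big(r_{j-1}+\|s_k\|_M\big).$$
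Here $2L/(\rho\sqrt B)\le2N^{-3/2}\le2^{-J}/4$, because $2^J\le2\sqrt N$ and $N\ge64$. By induction, $r_j\le2^{-j}\|s_k\|_M$ for $j\le J$. Now (B.1) follows from
$$\mathbb E\tilde s_k=y_k-\mathbb Ew_J,\qquad\mathbb E\|\tilde s_k\|_M^2\le\sum_{j=1}^J2^j(r_{j-1}+r_j)^2 .$$

**Step 2: one iteration.** Condition on the first $k-1$ iterations, and fix $u\in\operatorname{dom}\psi$. The solver guarantee and the strong convexity of $\Phi_k$ give
$$\mathbb E\Phi_k(x_k)\le\mathbb E\Big[\Phi_k(u)-\frac\theta2\|u-\hat x_k\|_M^2+\frac\theta{16}\|s_k\|_M^2\Big].$$
We have $\mathbb E\langle e_k,y_k-u\rangle=0$, and
$$\langle e_k,x_k-y_k\rangle+\frac\theta2\|x_k-y_k\|_M^2\ge-\frac1{2\theta}\|e_k\|_{M^{-1}}^2 .$$
Therefore
$$\mathbb EG(x_k)\le G(u)+\mathbb E\Big[\theta\langle s_k,y_k-u\rangle_M-\frac{7\theta}{16}\|s_k\|_M^2+\frac1{2\theta}\|e_k\|_{M^{-1}}^2\Big].$$
Let $A_k=k(k+1)/2$, and choose $u=(A_{k-1}x_{k-1}+kx^*)/A_k$. With the convention $A_0\Delta(x_0)=0$, convexity gives
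$$
A_k\mathbb E\Delta(x_k)\le A_{k-1}\Delta(x_{k-1})+\mathbb E\Big[\theta k\langle s_k,z_{k-1}-x^*\rangle_M-\frac{7\theta k^2}{32}\|s_k\|_M^2+\frac{A_k}{2\theta}\|e_k\|_{M^{-1}}^2\Big].
$$
On the other hand, (B.1) and Young's inequality give
$$
\begin{aligned}
24\theta\,\mathbb E\|z_k-x^*\|_M^2\le{}&(24+2\cdot4^{-J})\theta\|z_{k-1}-x^*\|_M^2\\
&+\mathbb E\Big[-\theta k\langle s_k,z_{k-1}-x^*\rangle_M+\Big(\frac18+\frac3{32}\Big)\theta k^2\|s_k\|_M^2\Big].
\end{aligned}
$$
On adding these inequalities, the terms in $s_k$ cancel. Let $U_k=\mathbb E[A_k\Delta(x_k)+24\theta\|z_k-x^*\|_M^2]$. Using (2.2), $4^J\ge N$ and $L^2/B\le4\theta^2/N^3$, we get
$$U_k\le U_{k-1}+\frac{2\theta}N\mathbb E\|z_{k-1}-x^*\|_M^2+\frac{2\theta}{N^3}A_k\mathbb E\|y_k-y\|_M^2.\tag{B.2}$$

**Step 3: induction.** We show that $U_k\le(24+8k/N)\theta R^2$, which holds for $k=0$. If it holds for $k-1$, then $U_{k-1}\le48\theta R^2$, so $\mathbb E\|z_{k-1}-x^*\|_M^2\le2R^2$. Since $\theta/\lambda\le N^2/4096$ and $N\ge64$, we also have
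$$
\begin{aligned}
A_k\mathbb E\|y_k-y\|_M^2&\le2A_kR^2+\frac4\lambda A_{k-1}\mathbb E\Delta(x_{k-1})+2k\,\mathbb E\|z_{k-1}-x^*\|_M^2\\
&\le\big(N(N+1)+192\,\theta/\lambda+4N\big)R^2\le2N^2R^2 .
\end{aligned}
$$
Then (B.2) gives $U_k\le U_{k-1}+8\theta R^2/N$, which completes the induction. Consequently,
$$\mathbb E\Delta(x_N)\le64\theta R^2/N^2\le\lambda R^2/32 .$$

Each iteration makes at most three calls to $\mathcal S$ and three to Diff in expectation. The expected cost is thus $O(N(c+\omega+B\wedge n))$. It remains to note that $N=O(\sqrt{\rho/\lambda})$ and $NB=O(N+L^2/\lambda^2)$. ∎

## C. Proof of Theorems 1 and 2

**Lemma 5.** *Suppose that $\mathcal S$ has expected cost at most $c$. Suppose also that, for all $y\in\operatorname{dom}\psi$ and all $g$, the expected optimality gap of $\mathcal S(y,g)$ for $F^\mu_{y,g}$ is at most $\frac1{16}$ of the gap of $y$. Then Algorithm 1 with $K=\lceil\log_2\frac1\varepsilon\rceil$ returns an $\varepsilon$-solution at expected cost $O(n+(\Gamma+c)\ln\frac1\varepsilon)$.*

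*Proof.* Let $\Delta$ and $\Delta^e$ be the optimality gaps of $F$ and $F^e=F+\langle e,\cdot\rangle$. By strong convexity,
$$F^e(x)-F^e(x^*)\le2\Delta(x)+\frac{\|e\|_{M^{-1}}^2}{2\mu},\qquad F^e(x^*)-\min F^e\le\frac{\|e\|_{M^{-1}}^2}{2\mu}.$$
Thus $\Delta^e\le2\Delta+\|e\|_{M^{-1}}^2/\mu$. By symmetry, $\Delta\le2\Delta^e+\|e\|_{M^{-1}}^2/\mu$. Taking $e=g^k-\nabla f(x^k)$, we obtain
$$\mathbb E\Delta(x^{k+1})\le\frac14\mathbb E\Delta(x^k)+\frac9{8\mu}\mathbb E\|e\|_{M^{-1}}^2 .$$
Assume that $\mathbb E\Delta(x^j)\le2^{-j}\Delta(x^0)$ for $j\le k$. Then (2.2) gives
$$\frac1\mu\mathbb E\|e\|_{M^{-1}}^2\le\frac{4\,\mathbb E[\Delta(x^k)+\Delta(x^{k-r})]}{36\cdot2^r}\le\frac29\,2^{-k}\Delta(x^0).$$
Hence the same bound holds for $k+1$, and $x^K$ is an $\varepsilon$-solution.

Since $\kappa^2\sum_{r=1}^{Q-1}2^r\le2n$, the vectors $g^k$ cost $O(n)$ per cycle of $Q$ stages. The total is $O(n+Kn/Q+Kc)$, and $n/Q=O(\Gamma)$. ∎

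A logarithmic saving like the one in $\Gamma$ was shown for SVRG by Hannah et al. (2018).

*Proof of Theorem 1.* Each of $\sigma_f\|y-\hat x\|^2$ and $\mu\|y-\hat x\|_M^2$ is at most twice the gap of $y$. So Lemma 1 verifies the hypothesis of Lemma 5, with the deterministic cost $c=O(m^{3/4}\sqrt{\kappa_f})$. ∎

*Proof of Theorem 2.* If $\omega\ge m$, apply Theorem 1 with the constants (2.1). Otherwise, set
$$\rho=4L/\sqrt\omega,\qquad\lambda=2L/\sqrt m ,$$
so that $\rho\ge2\lambda$ and $\lambda\ge2\mu$. Write $f^\rho$ as the average of the $n\omega$ components
$$f_{i,j}=f_i+\mathbf 1_{\{j=1\}}\frac{\omega(\rho-\mu)}2\|\cdot\|_M^2,\qquad1\le i\le n,\quad1\le j\le\omega .$$
Only a fraction $1/\omega$ of them involve $M$. A gradient of one of these components therefore costs $O(1)$ on average, whether they are sampled uniformly or enumerated.

By Minkowski's inequality, they are smooth in mean square under $\|\cdot\|_M$ with constant $L+\sqrt\omega\rho=5L$. Their condition number in that norm is $\tilde\kappa=5L/\rho=\frac54\sqrt\omega$. Run Tree on this sum, with the Euclidean constants given by (2.1). By Lemma 1, this is a $\rho$-solver $\mathcal S_\rho$ with expected cost
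$$O\big(\tilde\kappa^{3/2}\sqrt{\tilde\kappa\,\kappa(M)}\big)=O\big(\omega\sqrt{\kappa(M)}\big).$$

By Lemma 2, $\mathcal S_\lambda=\operatorname{Lift}_\lambda[\mathcal S_\rho]$ is a $\lambda$-solver with expected cost $O(m^{1/4}\omega^{3/4}\sqrt{\kappa(M)}+m)$. Apply Lemma 2 again, with $\lambda/\mu=2\kappa/\sqrt m$. Then $\mathcal S=\operatorname{Lift}_\mu[\mathcal S_\lambda]$ is a $\mu$-solver with expected cost
$$O\Big(\omega^{3/4}\sqrt{\kappa\,\kappa(M)}+m^{3/4}\sqrt\kappa+\min\{\kappa^2,\;nm^{-1/4}\sqrt\kappa\}\Big).$$
The minimum is $O(m^{3/4}\sqrt\kappa)$ both when $m=n$ and when $m=\lfloor\kappa^2\rfloor$. Moreover, $m^{3/4}\sqrt\kappa\le\Gamma$. By strong convexity, every $\mu$-solver satisfies the hypothesis of Lemma 5, and (4.2) follows. ∎

## D. Proof of Theorem 3

We combine a block construction, as in Lan & Zhou (2018) and Zhou & Gu (2019), with the Wishart conditioning idea of Braverman et al. (2020). Throughout, $\psi=0$ and $x^0=0$.

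Let $X$ be a $P\times k$ matrix of independent standard normal entries, with $P\ge k$. Write $\mathcal W(P,k)$ for the law of $S=X^\top X$. We use three standard facts, in which $u$ is a fixed unit vector.

- **(W1)** We have $Su=\chi u+\sqrt\chi\,\zeta$, where $\chi\sim\chi^2_P$ and $\zeta$ is standard normal in $u^\perp$. On $u^\perp$, the matrix $S-Suu^\top S/\chi$ has law $\mathcal W(P-1,k-1)$. This matrix, $\chi$ and $\zeta$ are independent (Muirhead, 1982, Theorem 3.2.10).
- **(W2)** $1/(u^\top S^{-1}u)\sim\chi^2_{P-k+1}$ (Muirhead, 1982, Theorem 3.2.12).
- **(W3)** With probability at least $1-2e^{-s^2/2}$, all singular values of $X$ lie within $\sqrt k+s$ of $\sqrt P$ (Davidson & Szarek, 2001, Theorem II.13).

**Lemma 6.** *Fix $q\in(0,1)$, an integer $\ell\ge1$ and a budget $N'$. Let $H_1,\dots,H_\ell$ be independent with law $\mathcal W(P,k)$, where $P=\lceil k/q^4\rceil$. For a fixed unit vector $c\in\mathbb R^k$, let*
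$$f(x)=\sum_{j=1}^\ell\Big(\tfrac12\langle x_j,H_jx_j\rangle-\langle c,x_j\rangle\Big).$$
*Suppose that an algorithm outputs $x$ after at most $N'$ adaptive products, each with one of the $H_j$. Then, with probability tending to one as $k\to\infty$,*
$$f(x)-\min f\ge q^{5(N'/\ell+1)}\big(f(0)-\min f\big).$$

*Proof.* Condition on the algorithm's internal randomness. Let $V_j$ be the span of the queries to $H_j$. After $\ell$ extra queries, we may assume that $x_j\in V_j$ for all $j$. We may also assume that each new query to $H_j$ is a unit vector orthogonal to $V_j$.

Let $S_j$ be the Schur complement on $V_j^\perp$ obtained by eliminating $V_j$ from $H_j$. Let $r_j=c-H_j\bar x_j\in V_j^\perp$, where $\bar x_j$ minimizes the $j$th summand over $V_j$. Both $r_j$ and $H_j-S_j$, with $S_j$ extended by zero, are determined by the history. A new query $u$ therefore reveals exactly $S_ju$. By (W1) and induction, given the history, the $S_j$ are independent with laws $\mathcal W(P-t_j,k-t_j)$, where $t_j=\dim V_j$.

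For a query $u$ to block $j$, write $r_j=\beta u+r^\perp$ with $r^\perp\perp u$. The new residual is
$$r_j'=r_j-\frac\beta\chi S_ju=r^\perp-\frac\beta{\sqrt\chi}\zeta .$$
Hence, for a standard normal scalar $Z$,
$$\|r_j'\|^2\ge\|r^\perp\|^2+\beta^2\frac{\|\zeta\|^2}\chi-\|r_j\|^2\frac{|Z|}{\sqrt\chi}.$$
As $k\to\infty$, we have $\|\zeta\|^2/\chi\to q^4$ and $Z/\sqrt\chi\to0$ in probability, uniformly over histories. The number of queries is fixed. So, with probability tending to one, the final residuals satisfy $\|r_j\|^2\ge(1-o(1))q^{4t_j}$.

The gap in block $j$ is at least $\frac12r_j^\top H_j^{-1}r_j=\frac12r_j^\top S_j^{-1}r_j$. By (W2), this equals $(1+o(1))\|r_j\|^2/(2(P-k))$ in probability. Likewise, the initial gap in each block is $(1+o(1))/(2(P-k))$. By Jensen's inequality, the ratio of the total gaps is at least
$$(1-o(1))\frac1\ell\sum_jq^{4t_j}\ge(1-o(1))\,q^{4(N'/\ell+1)} .$$
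Since $q<1$ is fixed, the claim follows. ∎

*Proof of Theorem 3.* **The term $n$.** Take $d=1$, $M=1$ and $f_i(x)=\frac12x^2-n\varsigma\mathbf 1_{\{i=i^*\}}x$, where the index $i^*$ and the sign $\varsigma$ are uniform. By Markov's inequality, with probability at least $\frac12-\frac{2N}n$ the algorithm stops without querying $i^*$. Its output is then independent of $\varsigma$, so its expected gap is at least the initial gap. Thus $\varepsilon\ge\frac12-\frac{2N}n$, which gives $N\ge n/8$.

**A family of instances.** Fix $\ell\le n$ and $\gamma>0$, and put
$$q=\frac{\sqrt{1+\gamma}-1}{\sqrt{1+\gamma}+1},\qquad\text{so that}\qquad\ln\frac1q\le2\ln\Big(1+\frac2{\sqrt\gamma}\Big).$$
Draw the $H_j$ as in Lemma 6, and set $h=P(1-q)^2$. By (W3), with probability tending to one,
$$hI\preceq H_j\preceq(1+\gamma)hI\quad\text{for all }j.\tag{D.1}$$
Assign $n'=\lfloor n/\ell\rfloor$ indices to each block. For an index $i$ assigned to block $j$, let
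$$f_i(x)=\frac h2\|x\|^2-\sum_{j'}\langle c,x_{j'}\rangle+\frac n{2n'}\langle x_j,(H_j-hI)x_j\rangle .$$
For unassigned indices, omit the last term. The average is the function $f$ of Lemma 6.

Since $n/n'\le2\ell$, Minkowski's inequality and (D.1) allow the constants $\sigma_f=h$ and $L_f=(1+\gamma\sqrt{2\ell})h$. We use two kinds of preconditioner.

- **(a)** $M=I$. Both condition numbers are at most $1+\gamma\sqrt{2\ell}$, and products with $M$ reveal nothing.
- **(b)** $M=\operatorname{diag}(H_1,\dots,H_\ell)+(t-1)hI$, where $t\ge1$ and $\ell\le\omega$. The $j$th block $M_j$ commutes with $H_j$ and satisfies $thI\preceq M_j\preceq tH_j$ and $0\preceq H_j-hI\preceq M_j$. We may therefore take $\mu=1/t$ and $L=1/t+\sqrt{2\ell}$. The preconditioned condition number is at most $1+t\sqrt{2\ell}$, and that of $M$ is at most $1+\gamma/t$.

A component query is answered by one block product. In case (b), a product with $M$ is answered by $\ell\le\omega$ block products. So a run of cost at most $2N$ uses at most $2N$ block products.

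Suppose that the instances satisfying (D.1) belong to the class. On each of them, the run costs at most $2N$ with probability at least $\frac12$. Apply Lemma 6 to the algorithm stopped at cost $2N$, and let $k\to\infty$. This gives $\varepsilon\ge\frac12q^{5(2N/\ell+1)}$. Since $\varepsilon\le\frac14$ and $\ell\le n\le8N$, we conclude that
$$N\ge\frac{\ell\ln(1/\varepsilon)}{200\ln(1+2/\sqrt\gamma)}\ge\frac{\ell\sqrt\gamma}{400}\ln\frac1\varepsilon.\tag{D.2}$$

**Choice of parameters.** In each case below, membership in the class follows from the bounds above and from $1+\sqrt2x/3\le x$ for $x\ge3$.

1. For both parts, use (a) with $\ell=n$ and $\gamma=\kappa/(3\sqrt n)$. The first bound in (D.2) is $\Omega(\Gamma\ln\frac1\varepsilon)$.
2. For part 1 with $\kappa(M)\ge2$, use (b) with $\ell=n\wedge\lfloor\kappa^2/9\rfloor\wedge\omega$, $\ t=\kappa/(3\sqrt\ell)$ and $\gamma=t(\kappa(M)-1)$. Then
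$$\ell\sqrt\gamma=\Omega\big((n\wedge\kappa^2\wedge\omega)^{3/4}\sqrt{\kappa\,\kappa(M)}\big).$$
If $\kappa(M)<2$, this term of (4.2) is already $O(\Gamma)$.
3. For part 2, use (b) with $\ell=n\wedge\lfloor\kappa^2/9\rfloor\le\omega$, $\ t=1$ and $\gamma=\kappa_f/(3\sqrt\ell)$. Then
$$\ell\sqrt\gamma=\Omega\big((n\wedge\kappa^2)^{3/4}\sqrt{\kappa_f}\big).$$

Together with $N\ge n/8$, these bounds prove the theorem. ∎

Finally, we verify Remark 5(1). The components of the block instances satisfy the smoothness bounds individually if $\sqrt{2\ell}$ is replaced by $2\ell$. Use (a) with $\ell=n$ and $\gamma=1/n$, and (b) with $\ell=t=1$ and $\gamma=\kappa_f/3$. These instances, like the one-dimensional one, have individual condition number at most $3$ under $\|\cdot\|_M$ and at most $\kappa_f$ under $\|\cdot\|$. By (D.2),
$$N=\Omega\Big(n+\Big(\frac n{\ln(1+n)}+\sqrt{\kappa_f}\Big)\ln\frac1\varepsilon\Big),$$
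which matches (4.1) for bounded $\kappa$.
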